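# Optimal thresholding for detection of faint objects in noisy images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Cluster Test of Langovoy and Wittich thresholds a noisy image and looks for a large black cluster. The customary threshold lies halfway between the intensities of the background and the object. We ask which threshold lets the test detect the smallest objects. On the triangular lattice, in the limit of strong noise, the answer is $91/96$ of the way from the background to the object. It does not depend on the shape of the object or, within a large nonparametric class, on the noise distribution. For noise with positive density at its median, this threshold detects objects of $3.68$ times smaller area than the halfway threshold does.

The proof rests on two results about percolation. We prove a law of large numbers for the largest cluster throughout the barely subcritical regime, and we show that the exponential decay rate of the cluster size distribution varies regularly at the critical point, with index $91/36$.

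## 1. Introduction

Suppose that an object of intensity 1 may be present on a background of intensity 0, and that each of the $N\times N$ pixels of the screen is corrupted by symmetric noise of level $\sigma$. Langovoy and Wittich (2011) proposed to colour black the pixels whose grey level exceeds a threshold $\tau$, and to report an object if some black cluster is large. They use the triangular lattice, whose critical probability is $1/2$. Every $\tau\in(0,1)$ then makes the black pixels subcritical on the background and supercritical on the object, however strong the noise is.

They take $\tau=1/2$, and remark in their last section that this choice need not be the best. We know of no later attempt to find the best one. Our question is: *which threshold lets the test detect the smallest objects?*

Let $p_E$ and $p_B$ be the probabilities of a black pixel on the background and on the object. Let $\theta$ be the density of the infinite cluster, and $\zeta$ the exponential decay rate of the cluster size distribution. We show that detection sets in sharply when the object has
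$$\frac{2\log (N/L_\sigma)}{\zeta(p_E)\,\theta(p_B)}$$
pixels, where $L_\sigma$ is a correlation length. For strong noise, the denominator is asymptotically proportional to a power of $\tau^{91}(1-\tau)^5$. Raising the threshold thus shrinks the false clusters much faster than it thins the true one, until $\tau$ reaches $91/96$.

The closest statistical work is that of Arias-Castro and Grimmett (2013). They determine the size of the largest cluster at a fixed subcritical $p$ and study subcritical, near-critical and supercritical thresholds for objects of polynomial size. They do not identify an optimal threshold. Near the critical point, Borgs, Chayes, Kesten and Spencer (2001) give the size of the largest subcritical cluster up to constant factors, and the critical exponents are due to Smirnov and Werner (2001) and Lawler, Schramm and Werner (2002).

Such estimates cannot answer our question, because moving $\tau$ within $(0,1)$ changes the detectable area only by a constant factor. We need limits of ratios. For $\theta$, asymptotics of this precision were obtained by van den Berg, Kiss and Nolin (2018). The corresponding result for $\zeta$ is, to our knowledge, new. It requires exchanging a large deviation limit with the near-critical scaling limit of Garban, Pete and Schramm (2018). Duminil-Copin (2013) made such an exchange for the correlation length. Here it has to be made for volumes.

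Section 2 sets out the model and the facts we use from percolation theory. Section 3 finds the size of the smallest detectable object. Section 4 determines the behaviour of $\zeta$ near the critical point, and Section 5 deduces the optimal threshold. One topological lemma is proved in the Appendix.

## 2. Thresholds and percolation

### 2.1. Near-critical percolation

We identify the site $a+be^{i\pi/3}$ of the triangular lattice with $(a,b)\in\mathbb Z^2$. Distances are taken in the maximum norm, and squares are parallel to the axes. Under $P_p$, sites are independently black with probability $p$ and white otherwise. We write $A\leftrightarrow A'$ if a black path joins $A$ to $A'$, and $\mathcal C(0)$ for the black cluster of the origin.

Let $B(m)=\{x:|x|\le m\}$, and let $\partial B(m)$ consist of its outermost sites. Put
$$\pi_p(k,m)=P_p(B(k)\leftrightarrow\partial B(m)),\qquad \pi_p(m)=\pi_p(0,m),\qquad \pi=\pi_{1/2},\qquad s_n=n^2\pi(n),$$
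$$\theta(p)=P_p(|\mathcal C(0)|=\infty),\qquad \zeta(p)=-\lim_{k\to\infty}\frac1k\log P_p(|\mathcal C(0)|\ge k).$$
The last limit exists and lies in $(0,\infty)$ for $0<p<1/2$. For this, and for the FKG and BK inequalities, see Grimmett (1999).

A *quad* is a polygonal Jordan domain with two disjoint boundary arcs. It is *crossed* if the black hexagonal pixels contain a curve joining these arcs within the domain. Let $\pi_4(n)$ be the critical probability of four alternating arms from a site to distance $n$.

**Proposition 1 (Near-critical scaling limit).** *There is a sequence $r_n\asymp 1/(n^2\pi_4(n))$, with $r_{n+1}/r_n\to1$, that has the following property. For every $\lambda\in\mathbb R$ and all quads $Q_1,\dots,Q_k$, the joint law of the events $\{nQ_i\text{ is crossed}\}$ under $P_{1/2+\lambda r_n}$ converges as $n\to\infty$. Moreover,*
$$r_n=n^{-3/4+o(1)},\qquad \pi(n)=n^{-5/48+o(1)}.\tag{1}$$

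**Proof:** See Garban, Pete and Schramm (2018) for the convergence, Schramm and Smirnov (2011) for the fact that crossing events are continuity sets, and Garban, Pete and Schramm (2013) for the ratio limit. For (1), see Smirnov and Werner (2001) and Lawler, Schramm and Werner (2002). ∎

From now on we fix a large $K$ and consider $p=1/2+\lambda r_n\in[1/K,1-1/K]$ with $|\lambda|\le K$. Positive constants $c,C$ may depend on $K$, but not on $n$ or $\lambda$. A *cell* is a translate of $B(n)$ by a vector of $2n\mathbb Z^2$. We identify a cell with its centre.

**Proposition 2 (Standard estimates).**

(a) *The Russo–Seymour–Welsh (RSW) bounds hold for both colours up to any fixed multiple of the scale $n$. In particular, for $1\le k\le m\le n$, the annulus $B(m)\setminus B(k)$ contains a circuit of a prescribed colour around $B(k)$ with probability at least $1-C(k/m)^c$.*

(b) *For $0\le k\le m\le n$ and $m\ge1$,*
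$$\pi_p(k,m)\le C(n/m)^{1/2}\pi_p(k,n),\qquad \bigl|\log(\pi_p(m)/\pi(m))\bigr|\le C(m/n)^c.$$

(c) *For $1\le k\le m\le n$, the probability of six disjoint arms from $B(k)$ to $\partial B(m)$, coloured black, black, white, black, black, white, is at most $C(k/m)^{2+c}$. The probability of three alternating arms in a half-plane is at most $C(k/m)^2$.*

(d) *If $\lambda\le-1/K$, the probability that a black cluster meets $B(n)$ and more than $t$ cells is at most $Ce^{-ct}$. If $\lambda\ge1/K$, the same holds for white clusters. In that case also $\theta(p)\asymp\pi(n)$, and $\theta(p)\ge(1-Ce^{-cR})\pi_p(Rn)$ for $R\ge1$.*

(e) *If $\lambda\le0$, then for all $m,t\ge1$ the square $B(m)$ contains a connected black set of at least $ts_m$ sites with probability at most $Ce^{-ct^4}$.*

**Proof:** Parts (a)–(d) belong to the theory of Kesten (1987); see Nolin (2008) and Werner (2009). The first bound in (b) combines quasi-multiplicativity with the one-arm bound of van den Berg and Kesten (1985). The second is the integral of Kesten's inequality $|\frac{d}{dp}\log\pi_p(m)|\le Cm^2\pi_4(m)$.

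The count of cells in (d) follows from exponential decay by the usual block argument. The last bound in (d) is the FKG inequality, applied to an arm and to the absence of a white circuit of diameter at least $Rn$ around the origin.

Finally, Kiss (2014) proves that the largest critical cluster in $B(m)$ exceeds $Cm^2\pi(m/u)$ with probability at most $Ce^{-cu^2}$. Since $\pi(m/u)\le Cu^{1/2}\pi(m)$, this gives (e). ∎

We record a consequence of (b) and independence. If $d=|x-y|$, then
$$P_p\bigl(x\text{ and }y\text{ both have black arms to distance }\lfloor d/3\rfloor\bigr)\le C\pi(n)^2\Bigl(1+\frac n{1+d}\Bigr).\tag{2}$$

### 2.2. The detection problem

At each pixel $x$ of the screen we observe
$$Y(x)=\mathbf 1_G(x)+\sigma\varepsilon(x).$$
Under $\mathbf H_0$ the object $G$ is empty. Under $\mathbf H_1$ it lies in the screen and consists of the sites in a translate of $\rho D$, where $\rho=\rho(N)$. The shape $D$ is an arbitrary fixed bounded connected open set whose boundary has zero area. Of the screen we use only that it contains a square of side $cN$ and is contained in one of side $CN$.

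**Noise Properties.** The variables $\varepsilon(x)$ are independent and symmetric, with common distribution function $F$. The function $h(x)=F(x)-1/2$ is positive for $x>0$ and varies regularly at zero with some index $\gamma>0$. That is, $h(ax)/h(x)\to a^\gamma$ as $x\downarrow0$, for every $a>0$.

The non-degeneracy condition $F'(0)>0$ of Langovoy and Wittich gives $\gamma=1$. No moments are needed. An atom at zero is excluded.

A pixel is black if $Y(x)>\tau$. For $0<\tau<1$, the probabilities of a black pixel off and on the object are
$$p_E=\tfrac12-h(\tau/\sigma),\qquad p_B=\tfrac12+h_-\bigl((1-\tau)/\sigma\bigr),\tag{3}$$
where $h_-$ denotes the left limit of $h$.

**Definition 1 (The Maximum Cluster Test).** Let $T$ be the size of the largest black cluster in the screen. The test with critical size $\phi$ rejects $\mathbf H_0$ when $T\ge\phi$. Its type I and type II errors are denoted by $\alpha$ and $\beta$.

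**Definition 2 (Sensitivity).** The *sensitivity* of the threshold $\tau$ is $S(\sigma,\tau)=\zeta(p_E)\,\theta(p_B)$.

Let $L_\sigma$ be the least $n$ with $r_n\le h(1/\sigma)$. By (1), $L_\sigma=\sigma^{4\gamma/3+o(1)}$. Fix $\sigma_0$ with $F(1/\sigma_0)<1$. For fixed $\tau$ and all $\sigma\ge\sigma_0$, both $p_E$ and $p_B$ have the form $1/2+\lambda r_n$ with $n=L_\sigma$ and $1/K\le|\lambda|\le K$, where $K$ does not depend on $\sigma$. Proposition 2 therefore applies to both, uniformly in $\sigma$.

## 3. The Maximum Cluster Test and the smallest detectable object

The following theorem shows that the sensitivity is the quantity to maximize.

**Theorem 1.** *Fix $\tau\in(0,1)$. Let $\sigma=\sigma(N)\ge\sigma_0$, constant or not, satisfy $N/L_\sigma\to\infty$, and put*
$$k(N)=\frac{2\log(N/L_\sigma)}{S(\sigma,\tau)}.$$

1. *If $\liminf|G|/k(N)>1$, then $\alpha\to0$ and $\beta\to0$ for a suitable critical size $\phi(N)$.*
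2. *If $\limsup|G|/k(N)<1$, then $\alpha+\beta\to1$ for every choice of $\phi(N)$.*

The main step is to show that the limit defining $\zeta$ is approached uniformly in $p$, once volumes are measured in units of $s_n$. This will also be the key to Section 4.

**Proposition 3.** *Let $\lambda\le-1/K$ and $z=\zeta(p)s_n$. Let $q(t)$ be the probability that some black cluster meeting $B(n)$ has at least $ts_n$ sites. Then $c\le z\le C$, and*
$$|\log q(t)+zt|\le C\sqrt t\,\log t\qquad\text{for all }t\ge2.$$

**Proof:** Write $s=s_n$.

*Gluing.* Let $v,w$ be cells, with $w$ not to the left of $v$. Let $H_t(v,w)$ be the increasing event that some connected black set has at least $ts$ sites and diameter at least $10n$, meets both cells, and lies in the smallest vertical strip containing them.

Take $k$ translates of this event by successive multiples of $w-v+(4n,0)$. Their strips are disjoint. The last cell of one translate and the first cell of the next lie in a translate of $B(3n)$. A black circuit around this square, within the concentric translate of $B(4n)$, meets both black sets. By FKG and RSW,
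$$q(kt)\ge\bigl(c\,P_p(H_t(v,w))\bigr)^k.\tag{4}$$
Since $q(kt)\le(2n+1)^2P_p(|\mathcal C(0)|\ge kts)$, letting $k\to\infty$ gives
$$P_p(H_t(v,w))\le Ce^{-zt}.\tag{5}$$

The number of sites of $B(n)$ joined to $\partial B(20n)$ has mean at least $cs$ and, by (2), second moment at most $Cs^2$. A circuit in $B(2n)\setminus B(n)$ joins all these sites. So with probability at least $c$, the square $B(20n)$ contains a connected black set of diameter at least $10n$ with at least $cs$ sites. Such a set realizes $H_c(v,w)$ for cells containing its leftmost and rightmost sites. There are boundedly many such pairs of cells, so (5) gives $z\le C$.

Now consider a cluster counted by $q(t)$, with $t\ge2$. By Proposition 2(d,e), if $C_1$ is large, the cases where it meets more than $C_1t$ cells or has diameter less than $10n$ have total probability at most $Ce^{-(z+1)t}$. Hence
$$q(t)\le Ct^4\sup_{v,w}P_p(H_t(v,w))+Ce^{-(z+1)t}.\tag{6}$$
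Together with (5), this proves the upper bound on $q(t)$.

*Cutting.* We claim that for every integer $t$ larger than a constant, there is an integer $u\in[t,7t]$ with
$$q(u)\ge t^{-5}e^{-zu}.\tag{7}$$

A finite connected set of at least $k$ sites can be partitioned into connected pieces having between $k$ and $6k$ sites each. To see this, root a spanning tree at a leaf and repeatedly remove a minimal descendant subtree with at least $k$ sites. Such a subtree has at most $5k$ sites. Attach any remainder to the last piece removed.

Let $U$ be large. Suppose that $\mathcal C(0)$ has at least $Us$ sites and meets at most $C_1U$ cells. Partition it with $k=\lceil ts\rceil$. This gives $J\ge U/(7t)$ pieces. Their sizes, divided by $s$ and rounded down, are integers $u_i\in[t,7t]$ with $\sum u_i\ge U-J$.

Choose a cell $v_i$ meeting the $i$th piece. The cells met by $\mathcal C(0)$ can all be visited by a walk of at most $2C_1U$ steps through touching cells, starting at $v_0=0$. Order the pieces along this walk. Then $\sum_i|v_i-v_{i-1}|/(2n)\le2C_1U$, so the number of possible sequences $(v_i)$ is at most
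$$e^{2C_1U/t}\Bigl(\sum_{x\in\mathbb Z^2}e^{-|x|/t}\Bigr)^J\le(Ct^2)^J.$$
The pieces are disjoint. By the BK inequality, given sequences $(v_i)$ and $(u_i)$ arise with probability at most $\prod_i q(u_i)$. If (7) failed for every $u$, we would obtain, for large $t$,
$$P_p(|\mathcal C(0)|\ge Us)\le Ce^{-(z+1)U}+e^{-zU}\sum_{J\ge U/(7t)}(Ct^{-2})^J\le Ce^{-zU}2^{-U/(7t)}.$$
As $U\to\infty$, this contradicts the definition of $\zeta$. This proves (7).

*Conclusion.* For large $t$, (6) and (7) give cells $v,w$ with $P_p(H_u(v,w))\ge t^{-10}e^{-zu}$. Given a large $t'$, take $t=\lceil\sqrt{t'}\,\rceil$ and glue $\lceil t'/u\rceil$ copies of this event as in (4). This yields
$$\log q(t')\ge-zt'-C\sqrt{t'}\log t'.$$
Bounded values of $t'$ are covered by monotonicity.

Lastly, a cluster counted by $q(u)$ either meets more than $u^{1/3}$ cells or lies in $B(m)$ with $m=\lceil Cu^{1/3}n\rceil$. Since $s_m\le Cu^{2/3}s$, Proposition 2(d,e) gives $q(u)\le Ce^{-cu^{1/3}}$. Comparing this with (7) for one large fixed $t$ shows that $z\ge c$. ∎

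**Proposition 4.** *Let $\lambda\le-1/K$ and $N/n\to\infty$. Under $P_p$,*
$$\frac{\zeta(p)\,T}{\log(N/n)}\longrightarrow2\qquad\text{in probability.}$$

**Proof:** Put $\ell=\log(N/n)$. The screen meets at most $Ce^{2\ell}$ cells. For $t=(2+\delta)\ell/z$, Proposition 3 gives $P_p(T\ge ts_n)\le Ce^{2\ell}q(t)\to0$.

Now let $t=(2-\delta)\ell/z$. Consider the event that a given cell meets a cluster which has at least $ts_n$ sites and meets at most $\ell^2$ cells. For large $\ell$, its probability is at least $q(t)-Ce^{-c\ell^2}\ge e^{-(2-\delta/2)\ell}$. It depends only on sites within distance $C\ell^2n$ of the cell. The screen therefore holds at least $ce^{2\ell}/\ell^4$ independent copies, and one of them occurs with probability tending to one. ∎

**Proposition 5.** *Let sites be black with probability $p_B$ in $G$ and $p_E$ elsewhere, where $p_B-1/2$ and $1/2-p_E$ lie in $[r_n/K,Kr_n]$. Let $M$ be the size of the largest black cluster meeting $G$, either in the screen or in the whole lattice. If $\rho/n\to\infty$, then $M/(\theta(p_B)|G|)\to1$ in probability.*

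**Proof:** Write $\theta=\theta(p_B)$ and $w=\lfloor\sqrt{\rho n}\rfloor$. Couple the picture with a $P_{p_B}$ configuration that agrees with it on $G$ and dominates it elsewhere. Let $X_x$ be the indicator that $x$ has a black arm to distance $w$ in this configuration.

Proposition 2(d) gives $EX_x=(1+o(1))\theta$. The variables $X_x$ and $X_y$ are independent when $|x-y|>2w$. By (2), their sum over a set $A$ of order $\rho^2$ sites has variance at most $C\theta^2\rho^2w^2$. Consequently
$$\sum_{x\in A}X_x=(1+o_P(1))\,\theta|A|.\tag{8}$$
By Proposition 2(d) and a union bound over $O((\rho/n)^2)$ cells, we may assume two further properties. No white path in $G$ has diameter $w/10$ or more. Neither does any black path off $G$ that starts next to $G$.

Every cluster meeting $G$ then stays in the $w$-neighbourhood of $G$, which has $(1+o(1))|G|$ sites. If its diameter is at least $2w$, all its sites have $X_x=1$, and (8) bounds its size. Otherwise, its squared size is at most the number of connected pairs in this neighbourhood at distance less than $2w$. By (2), this number has mean at most $C\theta^2\rho^2w^2=o(\theta^2|G|^2)$. This proves the upper bound.

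For the lower bound, choose a connected finite union of closed squares in $D$ with nearly the full area of $D$. Let $A\subset G$ be the corresponding set of sites. Since long white paths are absent, every rectangle in $G$ with sides $w/4$ and $w/8$ has a lengthwise black crossing. These crossings form a connected net around $A$, and every arm from a site of $A$ to distance $w$ meets the net. So the sites of $A$ with $X_x=1$ lie in a single cluster of $G$, and (8) completes the proof. ∎

**Proof (of Theorem 1):** Take $n=L_\sigma$, so that $k(N)\asymp n^2\log(N/n)$. Build the pictures with and without the object from the same noise, and call their statistics $T_1$ and $T_0$. Then
$$T_1=\max(T_0,M).$$
Proposition 4 gives $T_0=(1+o_P(1))\theta(p_B)k(N)$. If $|G|\ge ck(N)$, then $\rho/n\to\infty$, and Proposition 5 gives $M=(1+o_P(1))\theta(p_B)|G|$.

In case 1, take $\phi(N)=(1+\delta)\theta(p_B)k(N)$ with $\delta>0$ small. In case 2, we obtain $P(T_1=T_0)\to1$, which implies $\alpha+\beta\to1$. Along a subsequence with $|G|=o(k(N))$, we first bound $M$ by enlarging $G$ to a square of about $k(N)/2$ sites. ∎

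## 4. Cluster sizes near the critical point

We now determine how the two factors of the sensitivity behave when the noise is strong.

**Theorem 2.** *For every $a>0$,*
$$\lim_{x\downarrow0}\frac{\zeta(1/2-ax)}{\zeta(1/2-x)}=a^{91/36},\qquad \lim_{x\downarrow0}\frac{\theta(1/2+ax)}{\theta(1/2+x)}=a^{5/36}.$$

The second limit is essentially contained in van den Berg, Kiss and Nolin (2018). We include its proof because it takes no extra work.

Throughout this section $\lambda$ is fixed, $p=1/2+\lambda r_n$ and $n\to\infty$. We pass from quad crossings to connections between squares, then to volumes, and finally to $\zeta$.

Call a pair $(P,P')$ *admissible* if $P$ is a closed square and one of the following holds:

- $P'$ is the closed exterior of a square that contains $P$ in its interior;
- $\lambda<0$ and $P'$ is a closed square disjoint from $P$.

**Lemma 1.** *For finitely many admissible pairs, the joint law of the events $\{nP\leftrightarrow nP'\}$ converges. The limit is unchanged if the sets $nP$ are moved by bounded distances.*

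The proof is in the Appendix. The next lemma goes back to Kesten (1986). The short argument by monotone coupling is the one used at criticality by Camia (2024).

**Lemma 2.** *Let $1\le l\le m\le n$. The laws*
$$P_p(\,\cdot\mid 0\leftrightarrow\partial B(m))\qquad\text{and}\qquad P_p(\,\cdot\mid B(l)\leftrightarrow\partial B(m))$$
*can be coupled so that, with probability at least $1-C(l/m)^c$, the configurations share a black circuit $\Gamma\subset B(m)$ around $B(l)$ and agree outside $\Gamma$.*

**Proof:** Sample the two configurations and an unconditioned configuration $\omega$ site by site, using a common uniform variable at each site. The conditioning events are increasing. By FKG, each site is therefore black in a conditioned configuration with probability at least $p$, given all that has been revealed. So both configurations dominate $\omega$.

Reveal the neighbours of $B(l)$, and then the neighbours of every $\omega$-white site found. By Proposition 2(a), with the stated probability this exploration ends at an $\omega$-black circuit $\Gamma\subset B(m)$, with nothing revealed outside $\Gamma$. Reveal the remaining sites inside $\Gamma$. In both configurations, the conditioning on the outside has now reduced to $\Gamma\leftrightarrow\partial B(m)$, so the outside can be sampled identically. ∎

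When the coupling succeeds, the origin in the first configuration and $B(l)$ in the second are joined to the same sites outside $\Gamma$. Connections between sites outside $\Gamma$ also agree, since paths can be rerouted along $\Gamma$.

**Lemma 3.** *For every $R\ge1$, the ratio $\pi_p(Rn)/\pi(n)$ has a limit in $(0,\infty)$.*

**Proof:** Let $0<\eta<\delta<1$. By Lemma 2,
$$\left|\frac{\pi_p(Rn)}{\pi_p(\delta n)}-\frac{\pi_p(\eta n,Rn)}{\pi_p(\eta n,\delta n)}\right|\le C(\eta/\delta)^c.$$
The second fraction converges by Lemma 1. As $\eta$ is arbitrary, so does the first, and its limit is positive by RSW. The same holds for $\pi(n)/\pi(\delta n)$. By Proposition 2(b), the quotient of these two convergent sequences differs from $\pi_p(Rn)/\pi(n)$ by a factor $\exp(O(\delta^c))$. Let $\delta\to0$. ∎

For volumes we use the second moment comparison of Garban, Pete and Schramm (2013). Camia, Conijn and Kiss (2019) applied it to cluster volumes at criticality.

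**Proposition 6.** *Let $\lambda<0$, and let $V_n$ be the number of sites outside $B(2n)$ that are joined to $B(n)$. Then $V_n/s_n$ converges in law.*

**Proof:** By Proposition 2(d), it suffices to count the sites in $B(Rn)$, for each fixed $R$. For $0\le\eta<1$, put
$$f_\eta(x)=\frac{\mathbf 1\{x+B(\eta n)\leftrightarrow B(n)\}}{\pi_p(\eta n,n)},\qquad W_\eta=\frac1{n^2}\sum_{x\in B(Rn)\setminus B(2n)}f_\eta(x).$$
In view of Lemma 3, we must show that $W_0$ converges in law.

For fixed $\eta>0$, the variable $W_\eta$ is bounded uniformly in $n$. Its moments converge, by Lemma 1 and dominated convergence. Thus $W_\eta$ converges in law, and it remains to prove
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}E(W_0-W_\eta)^2=0.\tag{9}$$
Fix $\delta\in(0,1)$, let $\eta<\delta$, and expand the square as a sum over pairs $x,y$ at distance $d=|x-y|$.

Suppose first that $d<3\delta n$. For $i\in\{0,\eta\}$ we have
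$$Ef_i(x)f_i(y)\le \frac{Cn}{1+d}.$$
If $\lfloor d/3\rfloor\ge\max(in,1)$, this follows from Proposition 2(b), applied in disjoint annuli around $x$ and $y$. Otherwise the left side is at most $1/\pi_p(in,n)\le C(n/\max(in,1))^{1/2}$, which suffices. The mixed terms in the expansion are nonpositive. These pairs therefore contribute at most $CR^2\delta$.

Suppose next that $d\ge3\delta n$. Let $A_i(x)=\{x+B(in)\leftrightarrow x+\partial B(\delta n)\}$ and
$$b_i=P_p\bigl(B(in)\leftrightarrow\partial B(n)\mid A_i(0)\bigr).$$
Proposition 2(b) gives $b_i\ge c\sqrt\delta$. For $i,j\in\{0,\eta\}$,
$$Ef_i(x)f_j(y)=\frac{P_p\bigl(x+B(in)\leftrightarrow B(n),\ y+B(jn)\leftrightarrow B(n)\ \big|\ A_i(x)\cap A_j(y)\bigr)}{b_i\,b_j}.$$
The events $A_i(x)$ and $A_j(y)$ depend on disjoint squares, so Lemma 2 can be applied in each square separately. Changing an index from $0$ to $\eta$ thus changes each of the three conditional probabilities by at most $C(\eta/\delta)^c$. The four terms of the expansion cancel up to $C_\delta\eta^c$.

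Letting $n\to\infty$, then $\eta\to0$, and then $\delta\to0$ proves (9). ∎

**Proof (of Theorem 2):** Let $\lambda<0$ and $z_n=\zeta(p)s_n$. We first compare $V_n$ with the function $q$ of Proposition 3:
$$c\,P_p(V_n\ge ts_n)\ \le\ q(t)\ \le\ P_p\bigl(V_n\ge(t-\sqrt t)s_n\bigr)+Ce^{-ct^2}.\tag{10}$$

The first inequality follows from FKG, because a black circuit in $B(2n)\setminus B(n)$ puts all sites counted by $V_n$ into one cluster.

For the second, we must bound the probability that some cluster has at least $\sqrt t\,s_n$ sites in $B(2n)$. In the presence of a black circuit in $B(4n)\setminus B(2n)$, these sites are connected within $B(4n)$. So FKG and Proposition 2(e) give the bound $Ce^{-ct^2}$.

By (10) and Proposition 3, for large $t$ and uniformly in $n$,
$$z_n=-\frac1t\log P_p(V_n\ge ts_n)+O\Bigl(\frac{\log t}{\sqrt t}\Bigr).$$
By Proposition 6, the probability on the right converges for all but countably many $t$. Its limit is positive because $z_n\le C$. Hence
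$$\limsup z_n-\liminf z_n\le C\,t^{-1/2}\log t$$
for arbitrarily large $t$. So $z_n$ converges, and its limit lies in $(0,\infty)$.

For $\lambda>0$, Lemma 3 and Proposition 2(d) show in the same way, on letting $R\to\infty$, that $\theta(p)/\pi(n)$ has a limit in $(0,\infty)$.

Now let $g(x)$ be either $\zeta(1/2-x)$ or $\theta(1/2+x)$. It is nondecreasing, and we have shown that $g(\lambda r_n)/g(r_n)\to\Psi(\lambda)\in(0,\infty)$ for every $\lambda>0$. Given $a>0$, choose $\lambda$ so that the monotone function $\Psi$ is continuous at $\lambda$ and at $a\lambda$. Since $r_n\to0$ and $r_{n+1}/r_n\to1$, we can write $x=(1+o(1))\lambda r_n$ as $x\downarrow0$, with $n=n(x)\to\infty$. By monotonicity,
$$g(ax)/g(x)\longrightarrow\Psi(a\lambda)/\Psi(\lambda).$$

This limit is a positive, monotone and multiplicative function of $a$, hence a power $a^\kappa$. It follows that $\log g(x)/\log x\to\kappa$. Taking $x=r_n$ and using (1), we find $\kappa=\frac{91}{48}\cdot\frac43=\frac{91}{36}$ for $\zeta$, and $\kappa=\frac5{48}\cdot\frac43=\frac5{36}$ for $\theta$. ∎

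## 5. The optimal threshold

**Theorem 3.** *As $\sigma\to\infty$, uniformly in $\tau\in(0,1)$,*
$$\frac{S(\sigma,\tau)}{S(\sigma,1/2)}\longrightarrow\Bigl((2\tau)^{91}(2-2\tau)^5\Bigr)^{\gamma/36}.$$
*Consequently, thresholds $\tau_\sigma\in(0,1)$ satisfy $S(\sigma,\tau_\sigma)\sim\sup_{0<\tau<1}S(\sigma,\tau)$ if and only if*
$$\tau_\sigma\longrightarrow\frac{91}{96}.$$
*Replacing $\tau=1/2$ by $\tau=91/96$ divides the smallest detectable area $k(N)$ by a factor tending to*
$$\Bigl[(91/48)^{91/36}\,(5/48)^{5/36}\Bigr]^\gamma\approx3.68^{\,\gamma}.$$

**Proof:** Regular variation of $h$ implies $h_-(x)\sim h(x)$ as $x\downarrow0$. By (3), Theorem 2 and monotonicity, the ratio of $\zeta(p_E)$ to its value at $\tau=1/2$ tends to $(2\tau)^{91\gamma/36}$. The corresponding ratio for $\theta(p_B)$ tends to $(2-2\tau)^{5\gamma/36}$.

Both ratios are monotone in $\tau$, and the limits are continuous on $[0,1]$. The convergence holds at the endpoints as well, since $\zeta(1/2)=\theta(1/2)=0$. It is therefore uniform. The function $\tau^{91}(1-\tau)^5$ has its unique maximum on $[0,1]$ at $91/96$, and the remaining assertions follow. ∎

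For $\gamma=1$, which includes Gaussian, Laplace and Cauchy noise, the limit takes the following values.

| $\tau$ | 0.25 | 0.5 | 0.6 | 0.75 | 0.9 | $91/96$ | 0.99 |
|---|---|---|---|---|---|---|---|
| Relative sensitivity | 0.18 | 1 | 1.54 | 2.53 | 3.53 | 3.68 | 3.27 |

**Remark.** By Theorem 2, $S(\sigma,\tau)$ varies regularly in $\sigma$ with index $-8\gamma/3$. At equal sensitivity, the threshold $91/96$ therefore tolerates a noise level about $3.68^{3/8}\approx1.63$ times larger than the threshold $1/2$ does. This factor does not depend on $\gamma$.

**Remark.** Langovoy and Wittich suggest trying several thresholds in turn. For a fixed finite set of thresholds in $(0,1)$, this does not lower the detectable area below that of the best member. Below that area, the coupling in the proof of Theorem 1 makes all the statistics agree under $\mathbf H_0$ and $\mathbf H_1$ simultaneously, with probability tending to one.

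**Remark.** Theorem 3 compares thresholds for this particular test. Scan statistics adapted to a known class of shapes can detect smaller objects in strong noise. The proof also gives no rate of convergence in $\sigma$, so on small screens the threshold should still be tuned by simulation.

## Appendix

We prove Lemma 1. At criticality, a statement of this kind for annuli appears in Garban, Pete and Schramm (2013).

**Proof (of Lemma 1):** Rescale the lattice by $1/n$, and write $P^a$ for the closed $a$-neighbourhood of $P$. Constants may now depend on $P$ and $P'$. We show that $\{P\leftrightarrow P'\}$ agrees, up to an arbitrarily small probability for large $n$, with the event that some quad from a fixed finite family is crossed. Proposition 1 then gives the joint convergence.

*Enlarging the sets.* Suppose that $P^{11a}\leftrightarrow P'^{\,11a}$, but that $P$ is not joined to $P'$. Then a black cluster of diameter at least $c$ comes within $11a$ of one of the two sets without meeting it.

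If this happens within $a^{1/3}$ of a corner, there is a black arm from scale $a^{1/3}$ to scale $c$. Otherwise, duality gives three alternating half-plane arms from scale $Ca$ to scale $ca^{1/3}$, at one of $O(1/a)$ places along the sides. By Proposition 2(a,c), the total probability is at most
$$Ca^c+Ca^{-1}(a^{2/3})^2,$$
which tends to zero with $a$. The same estimate proves the second assertion of the lemma.

*Choosing a path.* On the event $\{P\leftrightarrow P'\}$, choose a self-avoiding black path $\xi$ from $P$ to $P'$ that can be cut into the fewest consecutive parts of diameter at most $a$. Let $\xi'$ be a subarc from $\partial P^{10a}$ to $\partial P'^{\,10a}$ whose interior avoids both neighbourhoods. We may assume that $\xi'$ lies in a fixed bounded region. This is automatic if $P'$ is an exterior, and follows from Proposition 2(d) otherwise.

Let $b$ be much smaller than $a$. We claim that, outside an event whose probability tends to zero with $b$, uniformly in large $n$,

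$(*)$ *any two points of $\xi'$ within distance $3b$ bound a subarc of diameter at most $4a$.*

Suppose $(*)$ fails, and let $u,v$ be the sites of $\xi$ nearest to the two points. At least two whole parts of $\xi$ lie between them. A black path of diameter at most $a$ from $u$ to $v$ would give a walk from $P$ to $P'$ with fewer parts, and erasing loops does not increase the number of parts. Hence $u$ and $v$ lie in different black clusters of the square of side $a$ centred at $u$.

The path $\xi$ supplies two black arms from each of $u$ and $v$ to the boundary of this square, and duality supplies two white arms separating the pairs. By Proposition 2(c) and a union bound, this has probability at most $Cb^{-2}(b/a)^{2+c}$. The claim follows.

*Constructing a quad.* Tile the plane by hexagons of diameter at most $b$, and let $U$ be the union of the closed tiles meeting $\xi'$. Filling the holes of $U$ gives a closed polygonal Jordan domain $\widehat U$ with $\xi'$ in its interior.

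Take any loop in $U$. Mark points along it at steps of at most $b$, and move each to a point of $\xi'$ within distance $b$. By $(*)$, the loop can be deformed into a loop in the simple arc $\xi'$ while staying within distance $5a$ of $\xi'$. It therefore has winding number zero around the centre of $P$, and also around the centre of $P'$ if $P'$ is a square. Applying this to $\partial\widehat U$ shows that $\widehat U$ contains neither centre. As $\widehat U$ is simply connected, it contains neither of the curves $\partial P^{10a}$ and $\partial P'^{\,10a}$ entirely.

These two curves thus divide $\widehat U$, along finitely many crosscuts, into polygonal Jordan domains. Within one of these domains, $\xi'$ joins a crosscut on the first curve to a crosscut on the second. This is a crossed quad.

The quad belongs to a finite family determined by $P$, $P'$, $a$, $b$ and the bounded region, independently of $n$. Conversely, for large $n$, a crossing of any quad in this family implies $P^{11a}\leftrightarrow P'^{\,11a}$. Choosing first $a$ and then $b$ small completes the proof. ∎
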